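# Sparse Linear Bandit over Action Spaces Perturbed Only Once: Minimax Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear bandit with an $s$-sparse parameter in dimension $d$. Over general action spaces its regret is polynomial in $d$, and the usual remedy is to assume new random covariates in every period. We show that one random perturbation is enough. Take any catalog of $N$ bounded feature vectors and add noise of size $\sigma$ to each entry, once. An adversary who sees the result picks the parameter and the items available in each period. We give a polynomial-time algorithm with regret $\tilde O(s\sqrt T/\sigma)$, where $d$ and $N$ enter only through logarithms. We prove a matching lower bound, which persists if the perturbation is redrawn in every period. In particular, in high dimension almost every fixed set of $k$ sign vectors has minimax regret $\tilde\Theta(\min\{T,\sqrt{kT},s\sqrt T\})$. We also bound the eluder dimension of sparse linear functions on a perturbed catalog by $\tilde O(s/\sigma^2)$. Finally, the regret improves to $\tilde O(\sqrt{sT}/\sigma)$ when the catalog is centered, sub-Gaussian and hidden from the adversary.

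## 1 Introduction

A recommender system chooses among products whose features were computed once and stored. There may be far more features than observations, and only a few of them affect the reward. This paper asks whether such sparsity can be exploited when the same actions keep returning.

We are given a *catalog* of items $x_1,\dots,x_N\in\mathbb R^d$. In period $t=1,\dots,T$, a nonempty action space $\mathcal A_t\subseteq[N]$ is available. We pick $i_t\in\mathcal A_t$ and observe
$$Y_t=\langle x_{i_t},\theta^*\rangle+\varepsilon_t,$$
where $\theta^*$ has at most $s$ nonzero coordinates. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{i\in\mathcal A_t}\langle x_i,\theta^*\rangle-\langle x_{i_t},\theta^*\rangle\Big).$$
Taking $\mathcal A_t=[N]$ gives a fixed action space. Taking disjoint $\mathcal A_t$ gives the contextual bandit.

Sparsity alone does not remove the dimension. If the items are the $d$ basis vectors, the minimax regret has order $\min\{T,\sqrt{dT}\}$ already for $s=1$. Wang et al. (2020) showed that random action spaces behave very differently. When every period brings new i.i.d. items with independent centered coordinates, they obtain regret $\tilde O(\sqrt{sT}+s^{7/2})$ by best subset selection. Their bound is polylogarithmic in both the dimension and the number of actions. They ask what remains true under weaker assumptions.

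We show that a $\sqrt T$ rate of this kind needs neither new items, nor independent centered covariates, nor exhaustive search. It holds for every catalog in the smoothed sense of Spielman and Teng (2004), where a worst-case input is perturbed a single time.

### 1.1 Literature Review

For arbitrary action spaces, Abbasi-Yadkori et al. (2012) obtain regret $\tilde O(\sqrt{sdT})$. With $k$ actions per period, the reduction of Foster and Rakhlin (2020) and the forecaster of Gerchinovitz (2013) give $\tilde O(\sqrt{ksT})$.

For a fixed, well-conditioned action space, Hao et al. (2020) obtain $\tilde O((sT)^{2/3})$ and show that the exponent of $T$ is optimal in the worst case when $d$ is large. Jang et al. (2022) sharpen the dependence on the conditioning. A nearly dimension-independent $\sqrt T$ rate is known under a minimum signal condition (Hao et al., 2020) and for special action spaces such as the hypercube (Lattimore et al., 2015).

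The Lasso bandit literature assumes i.i.d. contexts together with compatibility, diversity or margin conditions (Bastani and Bayati, 2020; Oh et al., 2021; Lee et al., 2025). Existing smoothed analyses redraw the perturbation in every period (Kannan et al., 2018; Sivakumar et al., 2020; Liu et al., 2020). There the noise makes a greedy policy explore. In our model a greedy policy can play one wrong item forever.

**Table 1.** Regret bounds for the sparse linear bandit, without logarithmic factors.

| Reference | Action spaces | Regret | Polynomial time |
|---|---|---|---|
| Abbasi-Yadkori et al. (2012) | arbitrary | $\sqrt{sdT}$ | no |
| Lattimore et al. (2015) | hypercube | $s\sqrt T$ | yes |
| Hao et al. (2020) | fixed, well conditioned | $(sT)^{2/3}$ | yes |
| Sivakumar et al. (2020) | in the unit ball, new Gaussian noise each period | $(s+\sqrt s/\sigma)\sqrt T$ | yes |
| Wang et al. (2020) | new i.i.d. items, independent coordinates | $\sqrt{sT}+s^{7/2}$ | no |
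| **Theorems 1 and 2** | any subsets of any bounded catalog perturbed once | $s\sqrt T/\sigma$, optimal | yes |
| **Theorem 4** | centered sub-Gaussian catalog, hidden from the adversary | $\sqrt{sT}/\sigma$ | no |

Our algorithm uses several known devices:

- the SupLinUCB framework (Auer, 2002; Chu et al., 2011);
- debiasing weights that balance bias and variance (Donoho, 1994; Javanmard and Montanari, 2014);
- convex certificates for $\ell_1$ recovery (Juditsky and Nemirovski, 2011);
- unpenalized coordinates (Vaswani and Lu, 2010).

The closest regression results are those of Kelner et al. (2023, 2024). They repair the Lasso for i.i.d. Gaussian designs with a few outlying eigenvalues, and our coordinate test resembles their smart scaling procedure. Our rows are selected adversarially, so we need a guarantee for all submatrices of the catalog at once.

### 1.2 Major Contributions

The main difficulty is that no randomness is left in the design once play begins. The restricted eigenvalue condition can fail outright. For example, the adversary may offer only items whose first two coordinates agree.

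Two facts overcome this. First, after one perturbation, any $\tilde O(s^2/\sigma^2)$ items leave only $O(\log N)$ nearly sparse directions undetermined, however the items are selected. Second, only $\tilde O(s)$ coordinates then obstruct $\ell_1$ recovery. Convex programs find these coordinates without looking at the rewards, and we exempt them from the $\ell_1$ penalty.

The following special case of Theorem 1 is our main result.

**Corollary 1.** *Let $\mu_1,\dots,\mu_N\in[-1,1]^d$ be arbitrary, let $0<\sigma\le1$, and let $x_i=\mu_i+\sigma g_i$ with independent $g_i\sim\mathcal N(0,I_d)$. There is a polynomial-time policy for which, with probability at least $1-\delta$, the catalog has the following property. For every sequence of action spaces and every $s$-sparse $\theta^*$ with $\|\theta^*\|_\infty\le r$ and $\max_i|\langle x_i,\theta^*\rangle|\le1$,*
$$R_T\le \frac{s\sqrt T}{\sigma}\,\mathrm{polylog}(N,d,T,r,1/\delta)$$
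*with probability at least $1-\delta$ over the sub-Gaussian reward noise.*

To our knowledge, no nearly dimension-independent $\sqrt T$ bound was known for this model, even with unlimited computation. Theorem 2 shows that the dependence on $s$, $T$ and $\sigma$ is optimal. Theorem 3 treats action spaces that react to past rewards. Theorem 4 extends the $\sqrt{sT}$ rate of Wang et al. (2020) to items that recur arbitrarily and may have dependent coordinates.

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean or operator norm. The restriction of $v$ to $H\subseteq[d]$ is $v_H$, and $P_F$ is the orthogonal projection onto $F$. The symbols $C$ and $\lesssim$ hide absolute constants, and $\tilde O$ also hides logarithmic factors. Throughout, $d,T\ge2$, $1\le s\le d$, $r\ge1$, $\delta\in(0,1)$, and
$$\ell=\log(2NdrT/\delta),\qquad \beta=2\sqrt\ell .$$

**Paper Organization.** Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

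## 2 Methodologies

Section 2.1 constructs confidence intervals that are valid for every design matrix. Section 2.2 uses them to select actions.

### 2.1 Exempt-and-Debias Subroutine

The subroutine receives a design $Z$, rewards $y=Z\theta^*+\varepsilon$ and a tolerance $\eta\in(0,1]$. Suppose the error of an estimator $\hat\theta$ has $\ell_1$ norm at most $\eta$ outside a set $H$, and is at most $2r$ in each coordinate of $H$. For weights $w$, the prediction $\langle x,\hat\theta\rangle+\langle w,y-Z\hat\theta\rangle$ has error
$$\langle x-Z^\top w,\hat\theta-\theta^*\rangle+\langle w,\varepsilon\rangle. \tag{1}$$
If $|\langle w,\varepsilon\rangle|\le\beta\|w\|$, the absolute error is at most
$$\Omega_H(x,w)=\beta\|w\|+\eta\|(x-Z^\top w)_{H^c}\|_\infty+2r\|(x-Z^\top w)_H\|_1 .$$
Write the last two terms as a maximum over $v$ and apply the minimax theorem. This gives
$$\min_w\Omega_H(x,w)=\max_{v\in\mathcal K_Z(H)}\langle x,v\rangle, \tag{2}$$
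where
$$\mathcal K_Z(H)=\{v:\ \|Zv\|\le\beta,\ \|v_{H^c}\|_1\le\eta,\ \|v\|_\infty\le2r\}.$$

Let $w_H(x)$ attain the minimum in (2) within a factor of 2, as computed by a fixed deterministic solver. Put $\omega_H(x)=\Omega_H(x,w_H(x))$.

This convex program takes polynomial time. Indeed, if $Z$ has at most $T$ rows in $[-1,1]^d$, then $\mathcal K_Z(H)$ contains a ball of radius $\eta/\sqrt{dT}$. The minimum is therefore at least $\eta\|x\|/\sqrt{dT}$, so inverse polynomial accuracy suffices.

**Algorithm 1 (Exempt-and-Debias).**

1. Start with $H=\emptyset$. While some $j\notin H$ has $\omega_H(e_j)>\eta/(4s)$, add the smallest such $j$ to $H$.
2. For the final $H$ and each $j\notin H$, let $w^j=w_H(e_j)$. Solve the linear program
$$\hat\theta\in\arg\min\big\{\|\theta_{H^c}\|_1:\ \|\theta\|_\infty\le r,\ |\langle w^j,y-Z\theta\rangle|\le\beta\|w^j\|\ \text{for all }j\notin H\big\}.$$
Set $\hat\theta=0$ if it is infeasible.
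3. For a query $x$, return the width $\omega_H(x)$ and the estimate $\hat y(x)=\langle x,\hat\theta\rangle+\langle w_H(x),y-Z\hat\theta\rangle$.

The exempt set, the weights and the widths do not depend on $y$.

### 2.2 Exempt-SupLinUCB Algorithm

We use levels $\zeta=1,\dots,\bar\zeta$, where $\bar\zeta=\lceil\frac12\log_2T\rceil$. Level $\zeta$ has accuracy $\alpha_\zeta=2^{-\zeta}$ and its own group $\Psi_\zeta$ of periods, initially empty. There is one tuning parameter $\lambda\ge1$.

**Algorithm 2 (Exempt-SupLinUCB).** In period $t$, set $\mathcal N_1=\mathcal A_t$. For $\zeta=1,\dots,\bar\zeta$:

1. Run Algorithm 1 on the data of $\Psi_\zeta$ with $\eta=\alpha_\zeta/\lambda$. Call an item *unresolved* if its width exceeds $\alpha_\zeta$.
2. If $\mathcal N_\zeta$ contains an unresolved item, play the first one, add $t$ to $\Psi_\zeta$, and end the period.
3. Otherwise set $\mathcal N_{\zeta+1}=\{i\in\mathcal N_\zeta:\hat y(x_i)\ge\max_{i'\in\mathcal N_\zeta}\hat y(x_{i'})-2\alpha_\zeta\}$.

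If no level plays an item, play any item of $\mathcal N_{\bar\zeta+1}$.

Each period solves $O((d^2+|\mathcal A_t|)\log T)$ convex programs of size polynomial in $d$ and $T$. The algorithm needs neither $\sigma$ nor advance access to the catalog.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 1.** For some $\sigma\in(0,1]$ and integer $m\ge1$, the random catalog satisfies:

- (A1) *(Boundedness)*: With probability at least $1-\delta$, all items lie in $[-1,1]^d$.
- (A2) *(Small-ball condition)*: For every $i$ and every $U\in\mathbb R^{d\times m}$ with orthonormal columns,
$$\mathbb P\big(\|U^\top x_i\|<\sigma\sqrt m/2\ \big|\ x_1,\dots,x_{i-1}\big)\le 1/(eN).$$

For sub-Gaussian entries, (A1) holds after dividing the features by $O(\sqrt{\log(Nd/\delta)})$. This changes $\sigma$ and $r$ by the same factor. Condition (A2) holds for independent items in the following cases.

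**(i) Perturbed catalogs.** Let $x_i=\mu_i+\xi_i$ with $\mu_i$ arbitrary. Let $\xi_i$ have independent centered coordinates with variance at least $\sigma^2$ and sub-Gaussian norm at most $K\sigma$. Then one can take $m\lesssim K^6\log(2N)$.

This follows from Rudelson and Vershynin (2013, Corollary 2.4). If $X$ has independent centered coordinates with unit variance and sub-Gaussian norm at most $K$, then for all $A$ and $z$,
$$\mathbb P(\|AX-z\|<\|A\|_F/2)\le2\exp\big(-\|A\|_F^2/(CK^4\|A\|^2)\big).$$
Take $A$ to be $U^\top$ times the diagonal matrix of standard deviations.

**(ii) Partly perturbed catalogs.** In case (i), leave a fixed set of $s$ coordinates unperturbed. Then $\|A\|_F^2\ge\sigma^2(m-s)$. So (A2) holds with $\sigma/2$ in place of $\sigma$ and $m\lesssim s+K^6\log(2N)$.

**(iii) Log-concave items.** If $x_i$ is log-concave with covariance at least $C\sigma^2I$, one can take $m\lesssim\log^2(2N)$. Paouris (2012) shows that an isotropic log-concave $W\in\mathbb R^m$ satisfies $\mathbb P(\|W\|\le\sqrt m/C)\le e^{-\sqrt m}$. Apply this to the whitened difference of two independent copies of $U^\top x_i$.

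**Assumption 2.**

- (B1) *(Sparsity)*: $\|\theta^*\|_0\le s$ and $\|\theta^*\|_\infty\le r$.
- (B2) *(Bounded rewards)*: $|\langle x_i,\theta^*\rangle|\le1$ for all $i$.

**Assumption 3.** The noises are independent of each other and of the catalog, and $\mathbb Ee^{a\varepsilon_t}\le e^{a^2/2}$ for all real $a$.

Assumption 1 is used through one deterministic property. It is a robust analogue of the subspace evasive sets of coding theory (Dvir and Lovett, 2012).

**Definition 1 (Evasive Catalog).** Let $\kappa\ge1$. A catalog in $[-1,1]^d$ is *$(m,\kappa)$-evasive* if the following holds for every $\rho\ge1$. Whenever $V\in\mathbb R^{d\times m}$ has orthonormal columns of $\ell_1$ norm at most $\rho$, at most $\kappa\rho^2$ items satisfy $\|V^\top x_i\|^2<m/\kappa$.

**Proposition 1.** *Under Assumption 1, with probability at least $1-2\delta$ the catalog is $(m,\kappa)$-evasive with*
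$$\kappa=C\big[(\sigma^{-2}+m)\,m\log(2d)+\log(2/\delta)\big].$$

### 3.2 Regret Analysis of Exempt-SupLinUCB

**Theorem 1.** *Fix an $(m,\kappa)$-evasive catalog, any sequence of action spaces, and any $\theta^*$ satisfying Assumption 2. Let*
$$\lambda=50\sqrt{m\ell},\qquad D=\min\{\kappa m^4\ell^2s^2,\ N,\ d\ell\}.$$
*Under Assumption 3, with probability at least $1-\delta$, Algorithm 2 has regret*
$$R_T\lesssim\sqrt{\ell DT}.$$
*If every available suboptimal item has gap at least $g$ in every period, then also $R_T\lesssim \ell D/g$.*

The catalog is fixed first, so $\theta^*$ and the action spaces may depend on it. In case (i), $m$ is logarithmic and $\kappa=\tilde O(\sigma^{-2})$, which gives Corollary 1. There is no additive burn-in term.

### 3.3 A Matching Lower Bound

Let the noise be standard Gaussian, let $k\ge2$, and let the $\xi_i$ be independent and uniform on $\{\pm1\}^d$. We consider three instances with $k$ arms.

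- **(a)** The action space is fixed, with $N=k$, $x_i=\xi_i$ and $\sigma=1$.
- **(b)** The action space is fixed, with $N=k$, $x_i=\mu_i+\sigma\xi_i$ and $0<\sigma\le1/2$. Here $\mu_i$ equals $1/2$ on the $i$-th of $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates, and is zero elsewhere.
- **(c)** The arms are as in (b), but each is perturbed anew in every period, so $N=kT$.

**Theorem 2.** *Let $s\ge C\log N$. Let $d\ge Cs^3\log^2(sN)$ in case (a), and $d\ge Cks^3\log^2(sN)$ in cases (b) and (c). With probability at least $1-1/N$, the catalog has the following property. For every policy, even one that knows the catalog, some $\theta^*$ satisfying Assumption 2 with $r=1$ gives*
$$\mathbb ER_T\gtrsim\min\Big\{T,\ \sqrt{kT},\ \frac{s\sqrt T}{\sigma\log N}\Big\}.$$

In cases (a) and (b), this matches the smaller of Theorem 1 and the trivial bound $2T$, up to logarithms. Case (a) thus determines the minimax regret of all but an $O(1/k)$ fraction of catalogs of $k$ sign vectors. Case (c) shows that redrawing the perturbation does not improve the worst-case rate.

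### 3.4 Regret Analysis for Adaptive Action Spaces

The $\alpha$-*eluder dimension* of a function class (Russo and Van Roy, 2013) is the greatest length of a sequence $z_1,\dots,z_L$ with the following property for some $\alpha'\ge\alpha$. For each $t$, the difference $f$ of some two functions in the class has $f(z_t)>\alpha'$ and $\sum_{l<t}f(z_l)^2\le\alpha'^2$. On the basis vectors, it is at least $d$ for 1-sparse functions and $\alpha<1$.

**Theorem 3.** *On an $(m,\kappa)$-evasive catalog, for $\alpha\le1$, the linear functions satisfying (B1) have $\alpha$-eluder dimension at most $C\kappa m^4s\log^2(2mdr/\alpha)$.*

For a class bounded by 1, Russo and Van Roy (2013) show that optimism around the least squares estimator has expected regret $O(D_E+\sqrt{D_ET\log(T\mathcal M)})$. Here $D_E\ge1$ bounds the eluder dimension and $\mathcal M$ is the uniform covering number, both at scale $T^{-2}$. The action spaces may depend on the history.

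On a known catalog, apply this to the class in Assumption 2. Least squares is then best subset selection, and $\log\mathcal M\lesssim s\ell$. Since also $R_T\le2T$, optimism with best subset selection has
$$\mathbb ER_T\lesssim m^2\ell^{3/2}s\sqrt{\kappa T}$$
against an adaptive adversary.

Theorem 3 also applies to reinforcement learning, where features are attached to state-action pairs and cannot be redrawn. For realizable, Bellman complete classes, Jin et al. (2021, Proposition 12 and Theorem 15) obtain regret $\tilde O(E\sqrt{D_ET\log\mathcal M})$ over $T$ episodes of length $E$.

Suppose a Markov decision process is linear, with bounded coefficients, in $s$ unknown coordinates, and the other coordinates are perturbed once. Case (ii) applies with $N$ the number of state-action pairs. The regret is then $\sqrt T\,\mathrm{poly}(s,E,1/\sigma,\ell)$, and no exploratory policy is required.

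### 3.5 Regret Analysis for Centered Catalogs

In Theorem 2(a) the parameter depends on the catalog, and in (b) and (c) the items are not centered. When both features are removed, a factor $\sqrt s$ can be saved.

**Theorem 4.** *Let Assumptions 1 and 3 hold, with $\kappa$ as in Proposition 1. Suppose the items are independent and $\mathbb Ee^{\langle v,x_i\rangle}\le e^{\|v\|^2/2}$ for all $v$. Let $\theta^*$ and the action spaces be fixed before the catalog is drawn. Suppose that (B1) holds, and that (B2) holds with probability at least $1-\delta$. Then some policy has*
$$R_T\lesssim m^{5/2}\ell^2\sqrt{\kappa sT}$$
*with probability at least $1-C\delta$.*

Up to rescaling, the model of Wang et al. (2020) is the special case with disjoint action spaces and independent coordinates. For fixed $\|\theta^*\|$ and variance parameters, Theorem 4 gives their rate without the additive $s^{7/2}$ term.

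## 4 Conclusion

One perturbation of the features suffices for nearly dimension-independent $\sqrt T$ regret in the sparse linear bandit. The minimax rate is $\tilde\Theta(s\sqrt T/\sigma)$ when the dimension, the catalog and the horizon are large enough, and convex programming attains it.

The policies of Sections 3.4 and 3.5 use exhaustive search, and we do not know whether their rates are attainable in polynomial time. The lower bound requires $d$ to be at least of order $s^3$. We have not optimized the logarithmic factors or tested the algorithm numerically.

# Appendix

## A Proof of Proposition 1

We use Maurey's sampling argument. For an integer $\rho\ge1$, let $q=\lceil(512\sigma^{-2}+16m)\rho^2\rceil$. Let $\mathcal W_\rho$ consist of the $d\times m$ matrices of rank $m$ whose columns are averages of $q$ vectors from $\{0,\pm\rho e_1,\dots,\pm\rho e_d\}$. Then $|\mathcal W_\rho|\le(2d+1)^{qm}$.

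Call an item *small* for $W\in\mathcal W_\rho$ if its projection on the column space of $W$ has norm below $\sigma\sqrt m/2$. By (A2), a fixed $W$ has at least $n$ small items with probability at most $\binom Nn(eN)^{-n}\le e^{-n}$. Put
$$n_\rho=\lceil qm\log(2d+1)+\rho^2\log(2/\delta)\rceil .$$
Outside an event of probability $\sum_\rho(\delta/2)^{\rho^2}\le\delta$, every $W$ in every $\mathcal W_\rho$ has fewer than $n_\rho$ small items. We work on this event and on the event in (A1).

Let $V$ have orthonormal columns of $\ell_1$ norm at most $\rho$, and let $I=\{i:\|V^\top x_i\|<\sigma\sqrt m/8\}$. Each column is the mean of a distribution on $\{0,\pm\rho e_j\}$. Replace it by the average of $q$ independent samples to obtain a matrix $W$. Then
$$\mathbb E\|W-V\|_F^2\le\frac{m\rho^2}q\le\frac1{16},\qquad \mathbb E\|(W-V)^\top x_i\|^2\le\frac{m\rho^2}q\le\frac{m\sigma^2}{512}.$$
By Markov's inequality, each of the following has probability at least $3/4$:

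- $\|W-V\|\le1/2$;
- $\|(W-V)^\top x_i\|\le\sigma\sqrt m/8$ for at least half of the $i\in I$.

Fix an outcome where both hold. All singular values of $W$ are at least $1/2$, so $W\in\mathcal W_\rho$ and at least half of $I$ is small for $W$. Hence $|I|<2n_\rho$.

For large $C$ we have $2n_\rho\le\kappa\rho^2/4$ and $\kappa\ge64/\sigma^2$. Rounding a real $\rho\ge1$ up at most doubles it, which completes the proof. ∎

## B Proof of Theorem 1

We first show that the intervals are valid. Steps 2 to 4 show that each group stays small, and Step 5 sums the regret.

**Step 1. Validity of the intervals.**

**Lemma 1.** *In Algorithm 1, suppose $|\langle w,\varepsilon\rangle|\le\beta\|w\|$ for $w=w_H(x)$ and for every $w=w^j$. Then $|\hat y(x)-\langle x,\theta^*\rangle|\le\omega_H(x)$.*

*Proof.* The vector $\theta^*$ is feasible for the linear program. Let $v=\hat\theta-\theta^*$, $S=\mathrm{supp}(\theta^*)$ and $u=\|v_{H^c}\|_1/\eta$. We have $\|v\|_\infty\le2r$. Optimality gives $\|\hat\theta_{H^c}\|_1\le\|\theta^*_{H^c}\|_1$, and therefore
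$$\|v_{H^c}\|_1\le2\|v_{S\setminus H}\|_1\le2s\|v_{H^c}\|_\infty .$$
For $j\notin H$, feasibility of both vectors gives $|\langle w^j,Zv\rangle|\le2\beta\|w^j\|$. By the stopping rule,
$$|v_j|\le|\langle w^j,Zv\rangle|+|\langle e_j-Z^\top w^j,v\rangle|\le\max\{2,u\}\,\omega_H(e_j)\le\max\{2,u\}\frac{\eta}{4s}.$$
Together these give $u\le\max\{2,u\}/2$, so $u\le1$. The claim follows from (1). ∎

To verify the noise condition, draw independent copies $\varepsilon_{t,1},\dots,\varepsilon_{t,\bar\zeta+1}$ of each $\varepsilon_t$. Use $\varepsilon_{t,\zeta}$ if $t$ joins $\Psi_\zeta$, and the last copy if it joins no group. This does not change the law of the process.

Widths do not depend on rewards. By induction on $\zeta$ and then on $t$, the candidate sets, designs and weights at level $\zeta$ are functions of $\{\varepsilon_{t,\zeta'}:\zeta'<\zeta\}$ alone. Conditionally on these variables, each noise condition at level $\zeta$ fails with probability at most $2e^{-\beta^2/2}=2e^{-2\ell}$. There are at most $T^2(d+N)$ conditions, so all intervals are valid with probability at least $1-\delta$.

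**Step 2. Few directions remain undetermined.**

Call a set of vectors *$b$-flat* if, among any $m$ of its elements, one lies within distance $b$ of the span of the others.

A compact $b$-flat set lies within distance $b$ of the span of at most $m-1$ of its elements. This is the maximum volume argument behind barycentric spanners (Awerbuch and Kleinberg, 2008). It is clear if the set spans fewer than $m$ dimensions. Otherwise, choose $m$ elements spanning the largest $m$-dimensional volume. One of them is within $b$ of the span of the others, and by maximality no element is farther from that span.

**Lemma 2.** *Let the catalog be $(m,\kappa)$-evasive. Let $\alpha,b>0$, $|H|\le h$ and $n\ge2\kappa(h+m^2\alpha^2/b^2)$. Suppose $Z$ has at least $2nc$ rows from the catalog, and no item is used more than $c$ times. Then*
$$\{v:\ \|Zv\|\le\alpha\sqrt c,\ \|v_{H^c}\|_1\le\alpha\}$$
*is $b$-flat.*

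*Proof.* Suppose each of $u_1,\dots,u_m$ in this set is farther than $b$ from the span of the others. They are linearly independent, and every unit vector $v=\sum_la_lu_l$ has $|a_l|\le1/b$. Hence
$$\|Zv\|\le m\alpha\sqrt c/b,\qquad 1\le\|v\|_1\le\rho:=\sqrt h+m\alpha/b .$$
Let $V$ be an orthonormal basis of their span. Since $\kappa\rho^2\le n$, at most $n$ items have $\|V^\top x_i\|^2<m/\kappa$. These items account for at most $nc$ rows. The other rows give
$$ncm/\kappa\le\|ZV\|_F^2\le m^3\alpha^2c/b^2 ,$$
which contradicts the choice of $n$. ∎

We use flatness through a form of the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

**Lemma 3.** *Let $z_1,\dots,z_L\in[-1,1]^d$. Let $u_1,\dots,u_L$ have norm at most $2r\sqrt d$ and lie in a subspace of dimension at most $m$. Suppose $0<g\le\gamma$, and for all $t$,*
$$\langle z_t,u_t\rangle\ge g,\qquad\sum_{l<t}\langle z_l,u_t\rangle^2\le\gamma^2 .$$
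*Then $L\le4m(\gamma/g)^2\log(1+4Lr^2d^2/\gamma^2)$.*

*Proof.* Project the $z_t$ onto the subspace, and define on it
$$\Gamma_t=\frac{\gamma^2}{4r^2d}I+\sum_{l<t}z_lz_l^\top .$$
Then $u_t^\top\Gamma_tu_t\le2\gamma^2$, so the Cauchy-Schwarz inequality gives $z_t^\top\Gamma_t^{-1}z_t\ge g^2/(2\gamma^2)$. Each step multiplies the determinant by at least $1+g^2/(2\gamma^2)\ge e^{g^2/(4\gamma^2)}$. The total factor is at most $(1+4Lr^2d^2/\gamma^2)^m$. ∎

**Step 3. The exempt set is small.**

Fix a level, with accuracy $\alpha\in[1/(2\sqrt T),1/2]$ and tolerance $\eta=\alpha/\lambda$. Let $\tau=\eta/(8s)$. Call $H$ *closed* for $Z$ if $\|v_{H^c}\|_\infty\le\tau$ for all $v\in\mathcal K_Z(H)$. The set $[d]$ is closed. A closed set stays closed when rows are added to $Z$.

The set built by Algorithm 1 is contained in every closed set $H'$. To see this, suppose $H\subseteq H'$ and $j$ is added to $H$. By (2) and the factor 2 in the solver, some $v\in\mathcal K_Z(H)\subseteq\mathcal K_Z(H')$ has $v_j>\tau$. This forces $j\in H'$.

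For a large absolute constant $C_0$, put
$$c=\Big\lceil\frac{4\beta^2}{\alpha^2}\Big\rceil,\quad h=\lceil C_0sm\ell\rceil,\quad b=\frac{\eta}{16s+\sqrt h},\quad n=\Big\lceil2\kappa\Big(h+\frac{m^2\alpha^2}{b^2}\Big)\Big\rceil .$$
Then $b\le\tau/2$, $b\sqrt h\le\eta$ and $n\lesssim\kappa m^4\ell^2s^2$.

Let $Z_0$ have $2nc$ rows from the catalog, with no item used more than $c$ times. Since $\beta\le\alpha\sqrt c$ and $\eta\le\alpha$, Lemma 2 shows that
$$\mathcal K_{Z_0}(H)\ \text{is $b$-flat whenever }|H|\le h. \tag{3}$$

**Lemma 4.** *If $\lambda\le T$, then $Z_0$ has a closed set with fewer than $h$ elements.*

*Proof.* Suppose not. Then $h\le d$. Start from $G_0=\emptyset$. For $t=1,\dots,h$, the set $G_{t-1}$ is not closed. After shrinking a violating vector and changing its sign if necessary, we get $v_t\in\mathcal K_{Z_0}(G_{t-1})$ and $j_t\notin G_{t-1}$ with
$$(v_t)_{j_t}=\|(v_t)_{G_{t-1}^c}\|_\infty=\tau .$$
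Put $G_t=G_{t-1}\cup\{j_t\}$. All later indices lie outside $G_{t-1}$, so
$$\sum_{l>t}(v_t)_{j_l}^2\le\eta\tau=8s\tau^2 .$$

Every $v_t$ belongs to $\mathcal K_{Z_0}(G_h)$. By (3), there is a subspace $F$ of dimension below $m$ such that $u_t=P_Fv_t$ satisfies $\|u_t-v_t\|\le\tau/2$. Consequently,
$$(u_t)_{j_t}\ge\tau/2,\qquad\sum_{l>t}(u_t)_{j_l}^2\le17s\tau^2 .$$
Apply Lemma 3 to the pairs $(e_{j_t},u_t)$ in reverse order. Since $h\le d$ and $\tau\ge1/(16sT^{3/2})$, it gives $h\le Csm\ell$, with $C$ independent of $C_0$. This is false for $C_0>C$. ∎

**Step 4. The groups are small.**

**Lemma 5.** *At a level with accuracy $\alpha$, the group always has size $L\lesssim \ell D/\alpha^2$.*

*Proof.* Let $z_1,\dots,z_L$ be the items played in the group. Let $Z_t$ have rows $z_1,\dots,z_{t-1}$, and let $H_t$ be its exempt set. Since $z_t$ was unresolved, (2) gives $v_t\in\mathcal K_{Z_t}(H_t)$ with
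$$\langle z_t,v_t\rangle>\alpha/2,\qquad\sum_{l<t}\langle z_l,v_t\rangle^2\le\beta^2. \tag{4}$$
By (4), no item occurs more than $c$ times, so $L\le Nc$. Lemma 3 in dimension $d$ gives $L\lesssim d\ell\beta^2/\alpha^2$.

Let $L_1=\lceil\beta^2/\eta^2\rceil\lesssim m\ell^2/\alpha^2$. It remains to prove $L<2nc+L_1$. If $\lambda>T$, this holds because $L_1>T$. So let $\lambda\le T$ and suppose $L\ge2nc+L_1$.

Let $Z_0$ consist of the first $2nc$ rows, and let $H_0$ be its closed set from Lemma 4. For $t>2nc$, the set $H_0$ is closed for $Z_t$. Hence $H_t\subseteq H_0$, and so $v_t\in\mathcal K_{Z_0}(H_0)$.

By (3), all these $v_t$ are within $b$ of one subspace $F$ of dimension below $m$. Let $u_t$ be $P_Fv_t$ with its coordinates outside $H_0$ set to zero. The $u_t$ lie in a subspace of dimension below $m$, and
$$\|v_t-u_t\|_1\le\eta+b\sqrt h\le2\eta .$$
For $2nc<t\le2nc+L_1$, (4) now gives
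$$\langle z_t,u_t\rangle\ge\frac\alpha2-2\eta\ge\frac\alpha4,\qquad\sum_{2nc<l<t}\langle z_l,u_t\rangle^2\le2\beta^2+8L_1\eta^2\le18\beta^2 .$$
The logarithm in Lemma 3 is at most $2\ell$, so $L_1\le2304\,m\ell\beta^2/\alpha^2$. But $L_1\ge\lambda^2\beta^2/\alpha^2=2500\,m\ell\beta^2/\alpha^2$, a contradiction. ∎

**Step 5. Summing the regret.**

When all intervals are valid, an optimal item is never eliminated. Every item of $\mathcal N_{\zeta+1}$ then has regret at most $4\alpha_\zeta$. So a period in $\Psi_\zeta$ costs at most $8\alpha_\zeta$, which for $\zeta=1$ follows from (B2). A period in no group costs at most $4/\sqrt T$. By Lemma 5,
$$R_T\lesssim\sqrt T+\sum_\zeta\min\{T\alpha_\zeta,\ \ell D/\alpha_\zeta\}\lesssim\sqrt{\ell DT}. \tag{5}$$

If all gaps are at least $g>4/\sqrt T$, only levels with $8\alpha_\zeta\ge g$ contribute, and their sum is $O(\ell D/g)$. For smaller $g$, that bound follows from (5). ∎

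## C Proof of Theorem 2

We hide one good arm in a sum of $s$ random columns. We then replace the columns, one at a time, by fresh random vectors. The following lemma shows that the policy does not notice. It is in the spirit of the bounds of Girish et al. (2021) for noisy decision trees.

Write $u_B=\prod_{i\in B}u_i$ and $q=\max\{2,\log N\}$.

**Lemma 6.** *Let $\nu$ be a law on $\{\pm1\}^{N'}$, where $N'\le N$, with $|\mathbb E_\nu u_B|\le\delta_0$ for $1\le|B|\le p_0$. An algorithm makes $T$ adaptive queries $i_t$ and receives $y_t=\gamma u_{i_t}+\mathcal N(0,1)$. If $0\le\gamma\sqrt T\le1/(11q)$, its transcripts under $u\sim\nu$ and under uniform $u$ are within total variation distance $\delta_0+2^{-p_0}$.*

*Proof.* Fix the algorithm's internal randomness. Under the reference law, the $y_t$ are i.i.d. from the equal mixture of $\mathcal N(\pm\gamma,1)$. All norms below refer to this law. Given $u$, the likelihood ratio is
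$$L_t(u)=\prod_{l\le t}(1+u_{i_l}\chi_l),\qquad\chi_l=\tanh(\gamma y_l).$$
The $\chi_l$ are i.i.d. and symmetric, with $\|\chi_l\|_q\le2\gamma\sqrt q$.

For $q\ge2$, every martingale satisfies (Rio, 2009)
$$\|M_t\|_q^2\le\|M_{t-1}\|_q^2+(q-1)\|M_t-M_{t-1}\|_q^2. \tag{6}$$
Hence $\|L_t(u)\|_q^2\le(1+4\gamma^2q^2)^T\le4$. Define
$$\Phi_t(B)=\mathbb E_\nu[u_BL_t(u)]-\mathbb E_{\rm unif}[u_BL_t(u)],\qquad\phi_p=\max_{t\le T,\,|B|\le p}\|\Phi_t(B)\|_q\le4 .$$
The process $\Phi_t(B)$ is a martingale with increments $\chi_t\Phi_{t-1}(B\triangle\{i_t\})$. For $|B|\le p$, summing over the possible values of $i_t$ gives
$$\|\Phi_{t-1}(B\triangle\{i_t\})\|_q\le N^{1/q}\phi_{p+1}\le e\,\phi_{p+1}.$$
By (6), for $p\le p_0$,
$$\phi_p\le\delta_0+2e\gamma q\sqrt T\,\phi_{p+1}\le\delta_0+\phi_{p+1}/2 .$$
Thus $\phi_0\le2\delta_0+2^{1-p_0}$. The total variation distance is $\frac12\mathbb E|\Phi_T(\emptyset)|\le\phi_0/2$. ∎

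**Step 1. The prior.** Set
$$\Delta=\min\Big\{1,\ \frac1{10}\sqrt{\frac kT},\ \frac{s}{11q\sigma\sqrt T}\Big\},\quad\gamma=\frac{\sigma\Delta}s,\quad\delta_0=\frac1{20s},\quad p_0=\lceil\log_2(20s)\rceil .$$
For each arm $a$, fix $s$ disjoint lists of $M=\lceil C's^2\log^2(sN)\rceil$ coordinates. In cases (b) and (c), take them inside block $a$. The hypothesis on $d$ permits this.

Draw $a$ uniformly, and draw $j_l$ uniformly from its $l$-th list. Define $\theta^*$ and sign vectors $u^1,\dots,u^s$ as follows.

- In case (a), $\theta^*=(\Delta/s)\sum_l\xi_{a,j_l}e_{j_l}$, and $u^l_i=\xi_{i,j_l}\xi_{a,j_l}$ for $i\ne a$. Arm $a$ has mean $\Delta$, and arm $i\neq a$ has mean $\gamma\sum_lu^l_i$.
- In cases (b) and (c), $\theta^*=(\Delta/s)\sum_le_{j_l}$ and $u^l_i=\xi_{i,j_l}$. Item $i$ has mean $\gamma\sum_lu^l_i$, plus $\Delta/2$ if it belongs to arm $a$.

Assumption 2 holds because $\|\theta^*\|_1\le1$.

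Given the catalog and $a$, the $u^l$ are independent. Each follows the empirical law of $M$ independent uniform sign vectors. By Hoeffding's inequality, all these laws satisfy the hypothesis of Lemma 6, except with probability
$$2ks(N+1)^{p_0}e^{-M\delta_0^2/2}\le1/N$$
for large $C'$. Fix such a catalog, and then fix a policy.

Since $s\ge C\log N$, Hoeffding's inequality also gives $\max_i|\sum_lu_i^l|\le s/4$ with probability at least $0.9$. On this event, arm $a$ beats every other arm by at least $\Delta/4$ in every period.

**Step 2. Replacing the columns.** Given $a$, replace $u^1,\dots,u^s$ in turn by uniform sign vectors. In each step, a simulator can sample the other $s-1$ vectors and produce all rewards from noisy queries to the vector being replaced. By Lemma 6, the law of the transcript changes in total by at most $s(\delta_0+2^{-p_0})\le0.1$. Call the final law $Q_a$.

**Step 3. The hidden arm is not found.** Let $Q_0$ be the law in which every item has mean $\gamma\sum_lu^l_i$, with $u^l$ uniform on $\{\pm1\}^N$. Given these vectors, $Q_a$ differs from $Q_0$ only by a shift of at most $2\Delta$ on arm $a$.

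Let $T_a$ count the plays of arm $a$. Then $\mathrm{KL}(Q_0\|Q_a)\le2\Delta^2\mathbb E_{Q_0}T_a$. The events $\{T_a>T/2\}$ are disjoint, so the inequalities of Pinsker and Jensen give
$$\frac1k\sum_aQ_a(T_a>T/2)\le\frac1k+\Delta\sqrt{T/k}\le0.6 .$$
Under the prior of Step 1, the gap event and $T_a\le T/2$ therefore hold together with probability at least $0.2$. The Bayes regret is at least $\Delta T/40$. ∎

## D Proof of Theorem 3

Let $z_1,\dots,z_L$ be an eluder sequence at scale $\alpha'\ge\alpha$. Its witnesses $v_t$ are $2s$-sparse, with $\|v_t\|_\infty\le2r$. Its items are distinct. Put
$$J=\lceil Cm\log(2mdr/\alpha)\rceil,\quad h=2sJ,\quad b=\frac{\alpha'}{2\sqrt{hJ}},\quad n=\lceil2\kappa(h+4m^2hJ)\rceil .$$

Suppose $L\ge2n+J$. Let $H$ be the union of the supports of $v_{2n+1},\dots,v_{2n+J}$. Apply Lemma 2 to the first $2n$ items, with $c=1$ and accuracy $\alpha'$. It shows that these $J$ witnesses form a $b$-flat set.

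They are therefore within $b$ of a subspace $F$ spanned by fewer than $m$ of them. The vectors $u_t=P_Fv_t$ are supported on $H$, so $\|v_t-u_t\|_1\le b\sqrt h=\alpha'/(2\sqrt J)$. Thus
$$\langle z_t,u_t\rangle\ge\alpha'/2,\qquad\sum_{2n<l<t}\langle z_l,u_t\rangle^2\le3\alpha'^2 .$$
Lemma 3 gives $J\le48m\log(1+4Jr^2d^2/\alpha^2)$, which fails for large $C$. Hence $L<2n+J\lesssim\kappa m^2sJ^2$. ∎

## E Proof of Theorem 4

Each level finds a subspace of dimension at most $m$ that is close to $\theta^*$ in Euclidean distance. We draw it by the exponential mechanism (McSherry and Talwar, 2007), so that it reveals little about any one item. As in adaptive data analysis (Dwork et al., 2015), every item then behaves like a new one.

We may assume $T\ge Cm\ell$, since otherwise $R_T\le2T$ suffices.

**The policy.** Round all rewards to multiples of $T^{-2}$. Let $\Theta$ consist of the $s$-sparse vectors in $[-r,r]^d$ whose entries are multiples of $1/(sT^2)$. For the analysis, fix $\theta^\circ\in\Theta$ with $\|\theta^\circ-\theta^*\|_1\le T^{-2}$.

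We run Algorithm 2 with a different subroutine. At accuracy $\alpha$, put
$$c=\lceil4\beta^2/\alpha^2\rceil,\qquad b=\frac{\alpha}{C_1m\ell^{3/2}},\qquad n=\lceil C_2\kappa m^5\ell^3s\rceil,$$
where $C_1$ and then $C_2$ are large constants.

*First stage.* An item is unresolved until it has been played $c$ times in the group. Its estimate is then its average reward in the group. The stage ends when the group has $3nc$ periods.

At that point, let $c_i$ and $\bar y_i$ be the count and the average reward of item $i$. Define
$$\mathcal L(\theta)=\sum_{i:c_i>0}\min\{c_i(\bar y_i-\langle x_i,\theta\rangle)^2,16\beta^2\},$$
$$\mathcal S(F)=\min\{\mathcal L(\theta):\theta\in\Theta,\ \mathrm{dist}(\theta,F)>b\}.$$
Among the spans of $m$ vectors of $\Theta$, draw $F$ with probability proportional to $e^{\mathcal S(F)}$. If some such span is within $b$ of all of $\Theta$, take a fixed one instead.

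*Second stage.* Let $U$ be a fixed orthonormal basis of $F$. Let $\psi_i$ be $U^\top x_i$ with entries rounded to multiples of $1/(rdT^2)$. Estimate rewards by ridge regression on the second-stage periods of the group, with matrix
$$\Gamma=(r^2d)^{-1}I+\sum_t\psi_{i_t}\psi_{i_t}^\top .$$
An item is unresolved if $(\psi_i^\top\Gamma^{-1}\psi_i)^{1/2}>\alpha/(4\beta)$.

Give each stage its own noise copies. As in Appendix B, the design of each stage is independent of its own noise. In Steps 1 and 3 we restrict to catalogs that are evasive and satisfy (B2).

**Step 1. The subspace is close to $\theta^\circ$.**

Let $M=\log(T|\Theta|^m/\delta)\lesssim sm\ell$ and $g_i=\sqrt{c_i}(\bar y_i-\langle x_i,\theta^\circ\rangle)$. The vector $g$ is the sum of a vector with independent 1-sub-Gaussian entries and a rounding error of norm at most 1.

For $\theta\in\Theta$, let $a_i(\theta)$ be $\sqrt{c_i}\langle x_i,\theta^\circ-\theta\rangle$ clipped to $[-2\beta,2\beta]$. With probability $1-O(\delta/T)$, for all $i$ and $\theta$,
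$$|g_i|\le2\beta,\qquad\langle a(\theta),g\rangle\ge-(\sqrt{2M}+1)\|a(\theta)\| .$$
On this event, the $i$-th term of $\mathcal L(\theta)$ is at least $(a_i(\theta)+g_i)^2$, and $\mathcal L(\theta^\circ)=\|g\|^2$. Therefore
$$\mathcal L(\theta)-\mathcal L(\theta^\circ)\ge\|a(\theta)\|^2-2(\sqrt{2M}+1)\|a(\theta)\| .$$
Call $\theta$ *plausible* if $\mathcal L(\theta)\le\mathcal L(\theta^\circ)+M$. Every plausible $\theta$ has $\|a(\theta)\|^2\le36M$.

Take any $m$ plausible vectors, and delete every item on which one of them is clipped. This deletes at most $9mM/\beta^2\le n$ items, so at least $2nc$ rows remain. On the remaining design $Z$, each of the $m$ vectors satisfies $\|Z(\theta-\theta^\circ)\|\le6\sqrt M$.

Apply Lemma 2 with accuracy $6\sqrt{M/c}$ and with $H$ the union of the supports of these vectors and of $\theta^\circ$. Its hypothesis holds because $|H|\le s(m+1)$ and $m^2M/(cb^2)\lesssim C_1^2m^5\ell^3s$. Hence the differences $\theta-\theta^\circ$, over all plausible $\theta$, form a $b$-flat set.

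It follows that some span $F_0$ of $\theta^\circ$ and $m-1$ vectors of $\Theta$ is within $b$ of every plausible vector. Thus $\mathcal S(F_0)>\mathcal L(\theta^\circ)+M$. Any $F$ with $\mathrm{dist}(\theta^\circ,F)>b$ has $\mathcal S(F)\le\mathcal L(\theta^\circ)$. The probability of drawing such an $F$ is at most $|\Theta|^me^{-M}=\delta/T$.

**Step 2. The subspaces reveal little about any one item.**

Fix $i$, and condition on the other items and on all noise copies. Consider $x_i$ in
$$G=\{x\in[-1,1]^d:|\langle x,\theta^*\rangle|\le1\}.$$
Let $\mathbf F$ list the subspaces drawn at all levels, with a blank for any level that draws none.

Given $\mathbf F$, the actions depend on $x_i$ only through a *summary* $w$ with two parts.

- The first part lists the rounded rewards of item $i$ under every noise copy. Each is a monotone function of $\langle x_i,\theta^*\rangle\in[-1,1]$ with $O(T^2)$ jumps. So this part takes $O(T^4)$ values.
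- The second part lists the vectors $\psi_i$ at all levels. It takes $e^{O(m\ell^2)}$ values.

Let $Q_w$ be the law of $\mathbf F$ when the policy reads these quantities from $w$ and omits the $i$-th term from every loss $\mathcal L$. This law does not depend on $x_i$.

Omitting the term lowers each score by an amount in $[0,16\beta^2]$. It therefore changes the probability of each draw by a factor of at most $e^{16\beta^2}$. Comparing with the summary determined by $x_i$ and $\mathbf F$, we get for $x_i\in G$
$$\mathbb P(\mathbf F\mid x_i)\le e^{16\beta^2\bar\zeta}\sum_wQ_w(\mathbf F).$$
The right side does not involve $x_i$, and its sum over $\mathbf F$ is $e^{O(m\ell^2)}$.

For each fixed $F$, sub-Gaussianity gives
$$\mathbb P\big(|\langle x_i,\theta^\circ-P_F\theta^\circ\rangle|>u\,\mathrm{dist}(\theta^\circ,F)\big)\le2e^{-u^2/2}.$$
Take $u=C\sqrt m\,\ell$, sum over $\mathbf F$, and take a union bound over items and levels. Together with Step 1, this shows that with probability $1-O(\delta)$, for every item and every drawn subspace,
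$$|\langle x_i,\theta^\circ-P_F\theta^\circ\rangle|\le C\sqrt m\,\ell\,b. \tag{7}$$

**Step 3. Summing the regret.**

Each second-stage period multiplies $\det\Gamma$ by more than $1+\alpha^2/(16\beta^2)$. As in Lemma 3, that stage has $L_2\lesssim m\ell\beta^2/\alpha^2$ periods.

By (7), the linear model $\langle\psi_i,U^\top\theta^\circ\rangle$ has error at most $\Xi=3T^{-2}+C\sqrt m\,\ell\,b$, including all rounding. With probability $1-O(\delta)$, every weighted noise sum used by either stage is at most $\beta$ times the norm of its weights.

The ridge weights for item $i$ have norm at most $(\psi_i^\top\Gamma^{-1}\psi_i)^{1/2}$. The regularization bias obeys the same bound, because $\|\theta^\circ\|\le r\sqrt d$. So a resolved item in the second stage has error at most
$$\frac\alpha{4\beta}\big(\beta+1+\Xi\sqrt{L_2}\big)+\Xi\le\frac\alpha2+C\Xi\sqrt{m\ell}\le\alpha .$$
The last step uses a large $C_1$ and $T\ge Cm\ell$. A resolved item in the first stage has error at most $\beta/\sqrt c+T^{-2}\le\alpha$.

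Each group has at most $3nc+L_2\lesssim n\ell/\alpha^2$ periods. The argument for (5) now gives
$$R_T\lesssim\sqrt{n\ell T}\lesssim m^{5/2}\ell^2\sqrt{\kappa sT}.\qquad∎$$
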